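# The Exact Linear Broadcast Rate of Index Coding Problems with Symmetric and Consecutive Interference in Two Equal Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding with symmetric and consecutive interference, $K$ messages lie on a circle. Each receiver wants one message and knows all the others except for two bands, of $D$ and $U$ messages, each separated from the wanted message by $m$ known messages. For $U=D$ we determine the optimal vector linear broadcast rate for all $K,D,m$ and over every field. It equals $K/\alpha$, where $\alpha=\max_h\min_{m<s\le m+D}|hs|_K$ and $|x|_K$ is the distance from $x$ to $K\mathbb Z$. A code that only adds symbols attains it. The converse uses a complex of vector bundles on $\mathbb P^1\times\mathbb P^1$, and we show that Shannon-type inequalities cannot prove it in general. As a corollary, the fractional and circular chromatic numbers agree for every circulant graph whose distances form an interval below $K/2$. For fixed $U<D$ and $m$, we also find the capacity, with nonlinear codes allowed, for all sufficiently large $K$. Whether nonlinear codes can do better when $U=D$ remains open.

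## I. Introduction and Background

A single unicast index coding problem with symmetric and consecutive interference, SUICP(SCI), has messages $x_k$ indexed by $\mathbb Z_K$. Receiver $k$ wants $x_k$. It knows every other message except those with indices in
$$\mathcal I_k=\{k-m-U,\dots,k-m-1\}\cup\{k+m+1,\dots,k+m+D\}.$$
Here $m\ge0$, $D\ge1$, $0\le U\le D$ and $K>2m+U+D$. The broadcast rate $\beta$ is the infimum of the ratio of broadcast length to message length. The capacity is $1/\beta$.

A vector linear code over a field $\mathbb F$ maps $K$ messages of length $t$ to a broadcast of length $N$. It amounts to a choice of $t$-dimensional subspaces $V_k\subseteq\mathbb F^N$ such that [2]
$$V_k\cap\sum_{j\in\mathcal I_k}V_j=0\qquad(k\in\mathbb Z_K).\tag{1}$$
We write $\beta_{\mathbb F}$ for the infimum of $N/t$ over these codes. Infinite fields are allowed. Over $\mathbb C$, condition (1) describes linear topological interference management [3].

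Vaddi and Rajan [1] studied SUICP(SCI) and, with $n=D+2m+1$, obtained
$$\frac{n}{m+1}\le\beta_{\mathbb F}\le\frac{K}{(m+1)\lfloor K/n\rfloor}.\tag{2}$$
They showed that the lower bound is attained if $\gcd(K,n)\ge U+2m+1$, and they posed the general case as an open problem. For $U=D$ their condition says that $n$ divides $K$. For $m=0$, Maleki, Cadambe and Jafar [2] had found the limit as $K\to\infty$, and Blasiak, Kleinberg and Lubetzky [4] had solved $U=D=1$. Further upper bounds for $m=0$ appear in [5].

When $U=D$, put
$$L=m+1,\qquad R=m+D,\qquad w=R-L,\qquad S=\pm\{L,\dots,R\}\subset\mathbb Z_K.$$
Then $n=L+R$, and the interference graph is the circulant graph $G(K,L,R)$ with connection set $S$. Define
$$W=\min_{h\ge1,\ j\text{ odd}}\bigl(hw+|jK-hn|\bigr),\qquad \alpha=\frac{K-W}{2},\tag{3}$$
where $h,j$ are integers. Substituting $j=2i+1$ gives
$$\alpha=\max_{h\ge1,\ i\in\mathbb Z}\ \min\{hL-iK,\ (i+1)K-hR\}.\tag{4}$$
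In particular $\alpha\ge L>0$. Theorem 2 shows that this is the number $\alpha$ of the abstract.

### A. Sheaves on $\mathbb P^1\times\mathbb P^1$

We use coordinates $(z_0:z_1)$ and $(y_0:y_1)$. The *torus* is the open set where all four are nonzero. On it we put $z=z_1/z_0$ and $y=y_1/y_0$, and we trivialize line bundles by $z_0=y_0=1$. For $d\in\mathbb Z^2$, $\mathcal F(d)$ denotes the twist by $\mathcal O(d)$. For a complex, $H^i$ denotes hypercohomology.

Besides the Künneth formula and long exact sequences, we need three standard facts about a coherent sheaf $\mathcal F$; see [6] and [7, Appendix A].

- **(F1)** Serre duality: $H^2(\mathcal F)^*\cong\operatorname{Hom}(\mathcal F,\mathcal O(-2,-2))$.

In the next two, $\mathcal F$ is a sheaf on a curve $C$ of bidegree $(g,h)$, possibly reducible or nonreduced, and is free of rank $s$ on a dense open subset of $C$.

- **(F2)** $\chi(\mathcal F(i,j))=\chi(\mathcal F)+s(ih+jg)$.
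- **(F3)** If $\mathcal F$ has no nonzero subsheaf of finite length and $u\in\mathcal O_{C,P}$ is not a zero divisor, then $\dim\mathcal F_P/u\mathcal F_P=s\dim\mathcal O_{C,P}/(u)$.

Our construction borrows the classical passage from a matrix pencil to a vector bundle, as in Beilinson's resolution [8]. It also borrows the idea of studying a doubly periodic linear system through its spectral curve, as in [9].

### B. Contributions

- For $U=D$ we prove $\beta_{\mathbb F}=K/\alpha$ for every $K,D,m$ and every field (Theorems 1 and 2). No relation between $D$ and $m$ is assumed. When the bands are narrow, neither bound in (2) need be tight (Example 2).
- We deduce that every $G(K,L,R)$ with $K>2R$ is *star extremal*, meaning that its fractional and circular chromatic numbers agree (Corollary 1). Gao and Zhu [10] and Lih, Liu and Zhu [11] proved this in parts of the range, including $R\ge5L/4$.
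- For $U<D$ we show that $\beta=n/(m+1)$ once $K$ is large enough in terms of $n$ (Theorem 3).
- We give instances with $U=D=2$ on which the Shannon-type bound is strictly below $K/\alpha$ (Theorem 4). Thus dimension counting by submodularity alone, as in [1], cannot prove Theorem 1.

Section II proves the lower bound. Section III gives the matching codes and their consequences. Section IV concerns nonlinear codes, and Section V concludes.

## II. Lower Bound on the Linear Broadcast Rate for $U=D$

We argue by contradiction. We first reduce to an instance in which the minimum in (3) is attained with both signs of $jK-hn$. We then turn a smallest counterexample into a complex of vector bundles and restrict it to a curve. The corank of the restriction enters two inequalities with opposite signs, and eliminating it gives the bound.

### A. Reduction to a balanced instance

Put $\omega=(w,1)$ and $A=\{0,\dots,w\}\times\{0,1\}$.

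**Lemma 1.** Suppose that some instance has a linear code with $N/t<K/\alpha$. Then so does an instance with $w\ge1$ that admits $\nu\in\{n,-n\}$ and positive integers $g,h,l$ with properties (a)–(c) below. Here
$$\pi(i,j)=i+\nu j\bmod K,\qquad \gamma=(g,h),$$
$$\xi=\min\{g/w,h\},\qquad \eta=\max\{g/w,h\},$$
$$c=\begin{cases}(g,0)+l\omega&\text{if }g\le wh\quad\text{(Case I)},\\(0,h)+l\omega&\text{if }g>wh\quad\text{(Case II)}.\end{cases}$$

(a) $\gamma$ is part of a basis of the lattice $\ker\pi\subset\mathbb Z^2$.

(b) $\pi(c-A)=S$ and $\pi(2c-\omega)=0$.

(c) $\eta\ge2l$, and
$$K=2gh+(2l-1)w(\eta-\xi),\quad W=w(\xi+\eta),\quad \alpha=w\bigl(\xi\eta+(l-1)\eta-l\xi\bigr).$$

*Proof.* Since $N\ge2t$, we have $\alpha<K/2$. Consider the open real intervals
$$J_{h,i}=\Bigl(\frac{iK+\alpha}{h},\ \frac{(i+1)K-\alpha}{h}\Bigr),\qquad h\ge1,\ i\in\mathbb Z.$$
By (4), none of them contains $[L,R]$. By compactness, there is a minimal nonempty closed interval $[L',R']\subseteq[L,R]$ contained in none of them.

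Suppose that $L'=R'=x$. Then $|hx|_K\le\alpha<K/2$ for every $h$. Hence $x/K$ is rational with odd denominator $r\ge3$, and $\alpha\ge K(r-1)/(2r)$. The vertices $\lfloor ix\rfloor$ form a closed walk of length $r$ in $G(K,L,R)$.

We apply the odd cycle argument of [2], [4] to the subspaces $V^{(i)}$ on this walk. By (1), $\dim(V^{(i-1)}+V^{(i+1)})\le N-t$, so
$$2t\le\dim\bigl(V^{(0)}+V^{(2)}+\dots+V^{(r-1)}\bigr)\le t+\tfrac{r-1}{2}(N-2t).$$
This gives $N/t\ge2r/(r-1)\ge K/\alpha$, a contradiction.

Thus $L'<R'$. Only finitely many $J_{h,i}$ meet $[L',R']$ and have length at least $(R'-L')/2$. By minimality, one of them contains $[L',R')$ and has right endpoint $R'$. Another contains $(L',R']$ and has left endpoint $L'$. In particular $L'$ and $R'$ are rational.

Let $M$ be a common denominator. The map $x\mapsto\lfloor x/M\rfloor$ is a graph homomorphism from $G(MK,ML',MR')$ to $G(K,L,R)$, so the code pulls back. By (4), the new instance has the same ratio $K/\alpha$. We now work with this instance and reuse the original notation.

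Let $\Lambda=\{(u,v)\in\mathbb Z^2:K\mid u+nv\}$. Call $(u,v)\in\Lambda$ *odd* if $j=(u+nv)/K$ is odd, and put $\|(u,v)\|=|u|+w|v|$. By (3), every odd vector has norm at least $W$. The two intervals just found give odd vectors
$$\gamma_1=(-g_1,h_1),\qquad\gamma_2=(g_2,h_2),\qquad g_i,h_i>0,$$
both of norm $W$.

These vectors form a basis of $\Lambda$. Otherwise, after changing signs and exchanging their roles if necessary, $\Lambda$ contains $b_1\gamma_1+b_2\gamma_2$ with $0<b_1\le\frac12$ and $|b_2|\le b_1$. Either this vector or its difference with $\gamma_1$ is odd. Both have the form $b\gamma_1+b_2\gamma_2$ with $0<|b|<1$ and $|b|+|b_2|\le1$. Such a vector has norm less than $W$: either $b_2=0$, or there is cancellation in one coordinate. This is impossible.

Hence $K=g_1h_2+g_2h_1$. The integers $(j,v)$ are coordinates on $\Lambda$. The vector $\gamma_1+\gamma_2$ has even $j$ and is not in $2\Lambda$, so $h_1+h_2$ is odd. Write $|h_1-h_2|=2l-1$. Equality of the norms gives $|g_1-g_2|=(2l-1)w$.

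Take for $(g,h)$ the pair $(g_i,h_i)$ with larger $h_i$ if that pair satisfies $g_i\le wh_i$. This is Case I. Otherwise take the other pair, which gives Case II. Call the remaining pair $(g',h')$. Then $(g'/w,h')$ equals
$$(\xi+2l-1,\ \eta-2l+1)\ \text{ in Case I},\qquad(\eta-2l+1,\ \xi+2l-1)\ \text{ in Case II}.$$
In Case I, $\eta-2l+1=h'\ge1$. In Case II, $\eta-2l+1=g'/w>h'\ge1$. Now (c) follows from $K=gh'+g'h$ and $W=g+wh$.

Choose $\nu=\pm n$ so that $g+\nu h$ and $g'-\nu h'$ are odd multiples of $K$. Then $(g,h),(g',-h')$ is a basis of $\ker\pi$, which proves (a).

The vector $2c-\omega$ is the sum of these basis vectors in Case I and their difference in Case II. It therefore lies in $\ker\pi$, and $c_1+\nu c_2\equiv(w+\nu)/2\pmod K$. So $\pi(c)=R$ if $\nu=n$, and $\pi(c)=-L$ if $\nu=-n$. In both cases $\pi(c-A)=S$. ∎

Until Theorem 1, we fix an instance and a code as in Lemma 1.

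**Definition 1.** A subset of $\mathbb Z^2$ is *small* if it is empty or lies in a box with $d_1$ columns and $d_2-1$ rows, where $(d_1,d_2)$ is $\gamma$ or $c-\omega$.

**Lemma 2.** Every small set $\Sigma$ satisfies $|\Sigma+A|\ge(1+W/\alpha)|\Sigma|$.

*Proof.* Assume $\Sigma\ne\emptyset$. Expanding first the rows and then the columns gives
$$|\Sigma+A|\ge\Bigl(1+\frac w{d_1}\Bigr)\Bigl(1+\frac1{d_2-1}\Bigr)|\Sigma|.$$
For $d=\gamma$ the factor equals $1+W/(g(h-1))$. By Lemma 1(c), $\alpha\ge w\xi(\eta-1)\ge g(h-1)$, as required.

For $d=c-\omega$ we must have $l\ge2$. Put $P=\xi+l-1$. The numbers $d_1/w$ and $d_2$ are $P$ and $l-1$ in some order, so the factor is at least $1+1/P+1/(l-1)$. Since $\eta\ge2l$, we have $\alpha/w=\eta P-l\xi\ge\eta P/2$. Therefore
$$\frac W\alpha\le\frac{2+\xi/l}{P}\le\frac{2+\xi/(l-1)}{P}=\frac1P+\frac1{l-1}.\qquad∎$$

### B. A smallest counterexample

A *system* is a finite-dimensional space $E$ over some field, with subspaces $V_k$ of dimension $t$ and $T_k$ of dimension $t+e$, such that
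$$V_{k+s}\subseteq T_k\quad(s\in S),\qquad V_k\cap T_k=0.$$
It is *bad* if $Wt>\alpha e$. For $p\in\mathbb Z^2$ write $V(p)=V_{\pi(p)}$ and $T(p)=T_{\pi(p-c)}$. By Lemma 1(b),
$$V(p)\subseteq T(p+a)\quad(a\in A),\qquad V(p)\cap T(p+c)=0.$$

**Definition 2.** An *island* is a finitely supported family of linear functionals $\psi_q\in T(q)^*$, $q\in\mathbb Z^2$, with two properties:

- for each $p$, the restriction $\varphi_p$ of $\psi_{p+a}$ to $V(p)$ is the same for all $a\in A$;
- the set $\{p:\varphi_p\ne0\}$ is small.

A *hole* is a finitely supported family of classes $u_p\in E/V(p)$, $p\in\mathbb Z^2$, with two properties:

- for each $q$, the image of $u_{q-a}$ in $E/T(q)$ is the same for all $a\in A$;
- the set of $q$ for which this image is nonzero is small.

If $V_k\oplus T_k=E$ for all $k$, the subspaces $(T_k^\perp,V_k^\perp)$ of $E^*$ form a *dual* system with the same $t$ and $e$. Since $\pi(2c-\omega)=0$ and $\omega-A=A$, the formula $\psi_q=u_{q+c-\omega}$ identifies the holes of a system with the islands of its dual.

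**Lemma 3.** There is a bad system with the following properties.

(a) $V_k\oplus T_k=E$ for all $k$, and $\bigcap_kV_k=\bigcap_kT_k=0$.

(b) It has no nonzero island and no nonzero hole.

(c) All the spaces $V_k/(V_k\cap V_{k+1})$ and $T_k/(T_k\cap T_{k+1})$ have the same dimension $\rho$.

*Proof.* Call a system *cyclic* if a semilinear automorphism $\sigma$ of $E$ maps $V_k$ to $V_{k+1}$ and $T_k$ to $T_{k+1}$ for all $k$. Take the direct sum of the $K$ shifts of the given code, and let $T_k$ be its interference spaces. This is a cyclic system. It is bad because $\alpha(2t+e)\le\alpha\dim E<Kt$.

Among all bad cyclic systems over all fields, choose one that minimizes $2t+e$.

Suppose that $\dim E>2t+e$. Extend scalars to the field of rational functions on $E$, and take the quotient by the generic vector $\sum_i b_i\otimes b_i^*$, where $(b_i)$ is a basis. This vector lies in no $V_k+T_k$, and it is fixed by the natural extension of $\sigma$. The result is a cyclic system with the same $t$ and $e$. Repeating this step, we may assume $V_k\oplus T_k=E$. The dual is then also a minimal bad cyclic system.

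We have $\bigcap V_k\subseteq V_0\cap T_0=0$. Also $\bigcap T_k=0$, since otherwise the quotient by this subspace would have the same $t$ and a smaller $e$.

Next let $V'_k\subseteq V_k$ be the common kernel of the $\varphi_p$ with $\pi(p)=k$, taken over all islands. Let $T'_k\subseteq T_k$ be the common kernel of the $\psi_q$ with $\pi(q-c)=k$. These subspaces form a cyclic system, with parameters $t'$ and $e'$.

We compare dimensions by a leading term argument. Choose finitely many islands $\psi^i$ that cut out these subspaces, and order the pairs $(i,p)$ lexicographically. Let $\Sigma_i$ be the set of $p$ for which $\varphi^i_p$ is not in the span of the earlier $\varphi^{i'}_{p'}$ with $\pi(p')=\pi(p)$. Each $\Sigma_i$ is small, and $\sum_i|\Sigma_i|=K(t-t')$.

If $p\in\Sigma_i$ and $a\in A$, then $\psi^i_{p+a}$ is not in the span of the earlier $\psi^{i'}_q$ with $\pi(q)=\pi(p+a)$. Indeed, restricting such a relation to $V(p)$ would contradict $p\in\Sigma_i$. Lemma 2 now gives
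$$K(t+e-t'-e')\ge\sum_i|\Sigma_i+A|\ge(1+W/\alpha)K(t-t').$$
So $Wt'-\alpha e'\ge Wt-\alpha e>0$. Minimality forces $T'_k=T_k$, and hence every island is zero. The same argument applies to the dual.

Thus the system and its dual both satisfy (a) and (b). Their direct sum also satisfies (c), because the quotients in (c) have the same dimension for a family of equidimensional subspaces as for its annihilators. ∎

Fix such a system, and from now on put $N=\dim E=2t+e$.

### C. The complex of a code

Let $\mathbf E=E^{\mathbb Z_K}$, and let $Z$ be the operator that moves component $k$ to position $k+1$. Put $Y=Z^\nu$ and $X^{(i,j)}=Z^iY^j$. Let $\mathbf V,\mathbf T\subseteq\mathbf E$ be the graded subspaces whose components at position $\pi(p)$ are $V(p)$ and $T(p)$. Then
$$X^a\mathbf V\subseteq\mathbf T\quad(a\in A),\qquad X^c\mathbf V\oplus\mathbf T=\mathbf E.\tag{5}$$
Letting $z,y$ act as $Z,Y$ makes $\mathbf E$ a sheaf on the subscheme $\Omega=\{z^K=1,\ y=z^\nu\}$ of the torus. This subscheme has length $K$.

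For $\mathbf U=\mathbf V$ or $\mathbf T$, consider the map of bundles on $\mathbb P^1$
$$(\mathbf U\cap Z^{-1}\mathbf U)\otimes\mathcal O(-1)\longrightarrow\mathbf U\otimes\mathcal O,\qquad u\longmapsto z_1u-z_0Zu.$$
It is injective on every fibre. Indeed, a nonzero kernel vector would be an eigenvector of $Z$, and its proportional components would contradict Lemma 3(a). The cokernels $\mathcal V$ and $\mathcal T$ are therefore vector bundles, each of rank $K\rho$. Their spaces of global sections are $\mathbf V$ and $\mathbf T$, and their twists by $\mathcal O(i)$ have no $H^1$ for $i\ge0$.

Write $[u]$ for the section given by $u\in\mathbf U$. Comparing coefficients gives the following rule for finite sums with $u_i\in\mathbf U$:
$$\sum_iz^i[u_i]=0\iff\text{the tails }\sum_{i'\ge i}Z^{i'-i}u_{i'}\text{ all lie in }\mathbf U\text{ and vanish for }i\ll0.\tag{6}$$

For $j=0,1$, the assignment $[v]\mapsto[Y^jv]$ defines a map $\mathcal V\to\mathcal T$. By (5), $z_1^w[Y^jv]=z_0^w[Z^wY^jv]$, so this map is divisible by $z_0^w$. Let $\theta_j:\mathcal V\to\mathcal T(-w)$ be the quotient. Define a complex $\mathcal M$ on $\mathbb P^1\times\mathbb P^1$, in degrees $-1$ and $0$, by
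$$\Phi:(\mathcal V\boxtimes\mathcal O(-1))^{2}\longrightarrow(\mathcal V\boxtimes\mathcal O)\oplus(\mathcal T(-w)\boxtimes\mathcal O(-1)),$$
$$\Phi(v_0,v_1)=(y_0v_0+y_1v_1,\ -\theta_0v_0-\theta_1v_1).$$
Let $\mathcal Q=\operatorname{coker}\Phi$. The inclusions of $\mathbf V$ and $\mathbf T$ in $\mathbf E$ respect all the relations, so they induce a sheaf map $\varepsilon:\mathcal Q\to\mathbf E$. It is onto by (5).

The Künneth formula gives
$$H^0(\mathcal M)=\mathbf V,\qquad H^0(\mathcal M(\omega))=\mathbf T,$$
$$H^i(\mathcal M(d))=0\qquad(i\ge1,\ d\in\{0,\omega,c\}).\tag{7}$$
On the two spaces $H^0$, the map $\varepsilon$ induces the inclusions into $\mathbf E$. Furthermore,
$$\chi(\mathcal M(i,j))=(1-j)\chi(\mathcal V(i))+j\chi(\mathcal T(i-w))=K\bigl(t+\lambda(i,j)\bigr),\tag{8}$$
where $\lambda(i,j)=i\rho+j(e-w\rho)$. Note that $\lambda$ is linear and $\lambda(\omega)=e$.

**Lemma 4.** For $d\in\{\gamma,\,c-\omega\}$, we have $H^2(\mathcal M(-d))=0$ and $H^{-1}(\mathcal M(d+\omega))=0$.

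*Proof.* We have $H^2(\mathcal M(-d))=H^2(\mathcal Q(-d))$. By (F1), its dual is $\operatorname{Hom}(\mathcal Q,\mathcal O(d_1-2,d_2-2))$. Such a homomorphism gives linear maps $\Theta_V$ and $\Theta_T$ from $\mathbf V$ and $\mathbf T$ to polynomials in $z,y$. The values of $\Theta_V$ have bidegree at most $(d_1-2,d_2-2)$, and
$$\Theta_T(X^av)=z^{a_1}y^{a_2}\Theta_V(v)\qquad(a\in A).$$

Fix $p_0\in\mathbb Z^2$. For $u\in T(q)$, placed at position $\pi(q)$, let $\psi_q(u)$ be the coefficient of the monomial with exponent $q-p_0$ in $\Theta_T(u)$. This family is an island, so it is zero. Varying $p_0$ gives $\Theta_T=0$. Since $\mathbf T$ generates $\mathcal Q(\omega)$, the homomorphism is zero.

An element of $H^{-1}(\mathcal M(d+\omega))$ is a global section killed by $\Phi$. It has the form $(-y_1\zeta,y_0\zeta)$, where
$$\zeta=\sum_{i=0}^{d_1+w}\sum_{j=0}^{d_2-1}z^iy^j[v_{i,j}],\qquad v_{i,j}\in\mathbf V,\qquad\theta_1\zeta=y\,\theta_0\zeta.$$
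Set $v_{i,j}=0$ outside this range, and put $r_{i,j}=\sum_{i'\ge i}Z^{i'-i}v_{i',j}$. Then $r_{i,j}-Zr_{i+1,j}\in\mathbf V$.

Apply (6) to the coefficient of $y^j$ in $\theta_1\zeta-y\theta_0\zeta$. It shows that $Yr_{i,j}-r_{i,j-1}$ lies in $\mathbf T$ and vanishes for $i\ll0$. By induction on $j$, $r_{i,j}=0$ for $i\ll0$, and hence for all $i\le0$. So $r$ is supported in $[1,d_1+w]\times[0,d_2-1]$.

These relations and (5) show that, for each $p$, the vectors $X^ar_{p+a}$ with $a\in A$ are congruent modulo $\mathbf T$. Their common class is zero unless $p\in[1,d_1]\times[0,d_2-2]$.

Fix $p_0$, and let $u_{p_0-p}$ be the class of the component of $r_p$ at position $\pi(p_0-p)$. This family is a hole, so it is zero. Varying $p_0$ shows that every $r_p$ lies in $\mathbf V$. By (6), $\zeta=0$. ∎

### D. Two inequalities

Let $C$ be the curve $z_1^gy_1^h=z_0^gy_0^h$. It contains $\Omega$, because $\pi(\gamma)=0$. Its only points outside the torus are
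$$P_1=\{z_1=y_0=0\},\qquad P_2=\{z_0=y_1=0\}.$$
Let $\mathcal S$ and $\mathcal R$ be the kernel and cokernel of $\Phi|_C$. Let $\bar{\mathcal R}$ be the quotient of $\mathcal R$ by its largest subsheaf of finite length.

On the torus part of $C$, the sheaves $\mathcal S$ and $\bar{\mathcal R}$ are free of the same rank, which we call $s$. To see this, grade the coordinate ring by $\mathbb Z_K$ through $\pi$. The element $z$ is a unit of degree one. By Lemma 1(a), the degree zero part is a Laurent polynomial ring in one variable, and so is a principal ideal domain. Our complex is graded, so it arises by flat base change from a map between free modules of equal rank over this domain. The Smith normal form gives the claim. This holds in every characteristic.

**Lemma 5.** $KN\le K\lambda(\gamma)+s(K-2gh)$.

*Proof.* We use the exact sequences
$$0\to\mathcal M(d-\gamma)\to\mathcal M(d)\to\mathcal M(d)|_C\to0.\tag{9}$$
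By (8), they give
$$\chi(\mathcal R(d))-\chi(\mathcal S(d))=K\lambda(\gamma)\qquad\text{for all }d.\tag{10}$$

*The cokernel.* By (7), (9) and Lemma 4, $H^1(\mathcal R)=H^1(\mathcal M|_C)=0$. Hence $H^1(\bar{\mathcal R})=0$. Multiplication by a monomial embeds $\bar{\mathcal R}$ in $\bar{\mathcal R}(\omega)$ with cokernel of finite length, so $H^1(\bar{\mathcal R}(\omega))=0$ as well.

The surjection $\varepsilon$ factors through $\mathcal R$. Let $\tau$ be the dimension of the finite length part of $\mathcal R$, and let $\bar{\mathbf E}$ be the quotient of $\mathbf E$ by the image of that part. Then $\dim\bar{\mathbf E}\ge KN-\tau$.

We bound $\dim\bar{\mathbf E}$ from above in two ways. Since $\bar{\mathbf E}$ is a quotient of $\bar{\mathcal R}|_\Omega$, its dimension is at most $sK$. By (5), it is also spanned by the images of $X^c\mathbf V$ and $\mathbf T$, so
$$\dim\bar{\mathbf E}\le h^0(\bar{\mathcal R})+h^0(\bar{\mathcal R}(\omega))=\chi(\mathcal R)+\chi(\mathcal R(\omega))-2\tau.$$
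Adding the two bounds gives
$$2KN\le sK+\chi(\mathcal R)+\chi(\mathcal R(\omega)).\tag{11}$$

*The kernel.* The snake lemma applied to (9) gives a sheaf map $\mathcal S(\gamma)\to\mathcal Q$. Its composition with $\varepsilon$ factors through the restriction to $\Omega$. The image of this composition is thus a $Z$-invariant subspace $\mathbf E'\subseteq\mathbf E$ of dimension at most $sK$.

Lemma 4 gives $H^{-1}(\mathcal M(\gamma+\omega))=0$. Multiplying by a monomial shows that $H^{-1}(\mathcal M(\gamma))=0$ too. Therefore the connecting maps of (9),
$$H^0(\mathcal S(\gamma))\to\mathbf V,\qquad H^0(\mathcal S(\gamma+\omega))\to\mathbf T,$$
are injective. Their images lie in $\mathbf E'$. By (5), $X^c(\mathbf V\cap\mathbf E')$ and $\mathbf T\cap\mathbf E'$ are independent subspaces of $\mathbf E'$. Hence
$$h^0(\mathcal S(\gamma))+h^0(\mathcal S(\gamma+\omega))\le sK.$$
On a curve $\chi\le h^0$, so (F2) gives
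$$\chi(\mathcal S)+\chi(\mathcal S(\omega))\le s(K-4gh).\tag{12}$$
The lemma follows from (10), (11) and (12). ∎

**Lemma 6.** $KN\le K\bigl(t+\lambda(c)\bigr)-s(2l-1)w\xi$.

*Proof.* By (7), (8) and Lemma 4, $\dim H^0(\mathcal M(c))=K(t+\lambda(c))$.

Let $\Delta$ be the common zero scheme of the coprime monomials
$$\mu_1=z_1^{c_1}y_1^{c_2},\qquad\mu_0=z_0^{c_1-w}y_0^{c_2-1}.$$
It is supported in $\{P_1,P_2\}$. Tensor $\mathcal M$ with the Koszul resolution
$$0\to\mathcal O(\omega-c)\to\mathcal O\oplus\mathcal O(\omega)\xrightarrow{(\mu_1,\mu_0)}\mathcal O(c)\to\mathcal O_\Delta\to0.$$
The groups $H^1(\mathcal M)$, $H^1(\mathcal M(\omega))$ and $H^2(\mathcal M(\omega-c))$ vanish. So $H^0(\mathcal M(c))$ maps onto $\mathcal Q\otimes\mathcal O_\Delta$, and hence onto $\bar{\mathcal R}\otimes\mathcal O_\Delta$.

The kernel of this surjection contains $\mu_1\mathbf V+\mu_0\mathbf T$. That subspace has dimension at least $KN$, because $\varepsilon$ maps it onto $X^c\mathbf V+\mathbf T=\mathbf E$. It remains to show that
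$$\dim(\bar{\mathcal R}\otimes\mathcal O_\Delta)=s(2l-1)w\xi.$$

The local equations of $C$ are $z_1^g=y_0^h$ at $P_1$ and $z_0^g=y_1^h$ at $P_2$.

- In Case I, $c=(g+lw,l)$ and $l\le h$. On $C$, the ideal of $\Delta$ is generated by $y_0^{l-1}$ at $P_1$ and by $y_1^{l}$ at $P_2$. The colengths add up to $(2l-1)g$.
- In Case II, $c=(lw,h+l)$ and $lw\le g$. The generators are $z_1^{lw}$ at $P_1$ and $z_0^{(l-1)w}$ at $P_2$. The colengths add up to $(2l-1)wh$.

In both cases the total is $(2l-1)w\xi$, and (F3) applies. ∎

**Theorem 1.** For every SUICP(SCI) with $U=D$ and every field $\mathbb F$, we have $\beta_{\mathbb F}\ge K/\alpha$.

*Proof.* Otherwise Lemmas 1–6 apply. Put $b=s(2l-1)w/K$. By Lemma 1(c), Lemmas 5 and 6 read
$$N\le\lambda(\gamma)+b(\eta-\xi),\qquad N\le t+\lambda(c)-b\xi.$$
Multiply the first inequality by $\xi$ and the second by $\eta-\xi$, and add. The terms in $b$ cancel. In both Case I and Case II,
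$$\xi\gamma+(\eta-\xi)c=\bigl(\xi\eta+l(\eta-\xi)\bigr)\omega.$$
Since $\lambda(\omega)=e$ and $N=2t+e$, we obtain
$$\eta(2t+e)\le(\eta-\xi)t+\bigl(\xi\eta+l(\eta-\xi)\bigr)e.$$
By Lemma 1(c), this says $Wt\le\alpha e$. But the system is bad, a contradiction. ∎

## III. Optimal Vector Linear Index Codes for $U=D$

The matching codes come from the multiplier colouring of circulant graphs [10], used as a fractional clique cover [4].

**Theorem 2.** For every SUICP(SCI) with $U=D$ and every field $\mathbb F$,
$$\beta_{\mathbb F}=\frac K\alpha,\qquad\text{and}\qquad\alpha=\max_{h\in\mathbb Z_K}\ \min_{s\in\{m+1,\dots,m+D\}}|hs|_K.$$
The rate is attained by a code that only adds message symbols.

*Proof.* Let $\alpha'$ be the displayed maximum, attained at $h$. By (4), $\alpha'\ge\alpha$. Give each message $\alpha'$ symbols $x_{k,0},\dots,x_{k,\alpha'-1}$. For each $r\in\mathbb Z_K$, broadcast
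$$\sum_{(k,i):\ hk+i\equiv r}x_{k,i}.$$
Message $k$ occupies the arc $hk+\{0,\dots,\alpha'-1\}$ of broadcast positions. This arc is disjoint from the arc of every message in $\mathcal I_k$, so (1) holds. By Theorem 1,
$$K/\alpha\le\beta_{\mathbb F}\le K/\alpha'\le K/\alpha.\qquad∎$$

**Corollary 1.** For $1\le L\le R<K/2$, the graph $G(K,L,R)$ has independence number $\alpha$. Its fractional and circular chromatic numbers both equal $K/\alpha$.

*Proof.* A fractional colouring gives coordinate subspaces satisfying (1), so $\chi_f\ge K/\alpha$. The map $k\mapsto hk$ above is a circular colouring, so $\chi_c\le K/\alpha$. Every graph has $\chi_f\le\chi_c$. Finally, a vertex-transitive graph on $K$ vertices has independence number $K/\chi_f$. ∎

**Note 1.** Theorem 2 also evaluates, over every field, the fractional Haemers bound [12] of the complement of $G(K,L,R)$.

**Corollary 2.** If $U=D$ and $K(D-1)\ge(m+1)(m+D)$, then
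$$\beta_{\mathbb F}=\frac{K}{\max\{(m+1)\lfloor K/n\rfloor,\ K-(m+D)\lceil K/n\rceil\}}.$$

*Proof.* The denominator is the maximum of the terms of (4) with $i=0$. It is at least $L(K-R)/n$: use its first entry if $K\bmod n\le R$, and its second otherwise.

Terms with $i<0$ are negative. For $i\ge1$ we have $j\ge3$ and $hw+|jK-hn|\ge3Kw/n$, so the term is at most $K(L-w)/n$. This is at most $L(K-R)/n$, because $Kw\ge LR$. ∎

**Example 1.** For $K=71$, $U=D=5$ and $m=2$, the bounds in [1] are $10/3$ and $71/21$. Corollary 2 shows that $\beta_{\mathbb F}=71/21$. For $K=79$ and the same $U,D,m$, it gives $\beta_{\mathbb F}=79/23$, whereas the upper bound in (2) is $79/21$.

**Example 2.** Let $K=101$, $U=D=2$ and $m=29$. The bounds in (2) are $61/30\approx2.033$ and $101/30\approx3.367$. The minimum in (3) is $W=7$, attained at $h=5$ and $j=3$. Hence $\beta_{\mathbb F}=101/47\approx2.149$. The formula of Corollary 2 would give $101/39$, so it fails without its hypothesis.

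## IV. Capacity of SUICP(SCI) with Nonlinear Codes

Take any code, with independent uniform messages of entropy $t$. For $B\subseteq\mathbb Z_K$, let $f(B)$ be the entropy of the broadcast given the messages outside $B$. Then $f$ is a *polymatroid*: it is nondecreasing and submodular, and $f(\emptyset)=0$. Decodability gives
$$f(\{k\})=t,\qquad f(\mathcal I_k\cup\{k\})=f(\mathcal I_k)+t.\tag{13}$$
Let $\beta_{\rm Sh}$ be the minimum of $f(\mathbb Z_K)/t$ over polymatroids satisfying (13). This is the linear programming bound given by Shannon-type inequalities [4], and $\beta_{\rm Sh}\le\beta$.

### A. Unequal bands

**Theorem 3.** For every $n$ there is a $K_0$ such that every SUICP(SCI) with $U<D$, $D+2m+1=n$ and $K\ge K_0$ has capacity $(m+1)/n$. A binary linear code attains it.

*Proof.* The converse is the bound of [1], written for entropies. Let $F(j)$ be the average of $f$ over sets of $j$ consecutive indices. Submodularity makes $F$ concave. Together with (13), it also gives $F(D+m+1)\ge F(D)+t$. So every increment of $F$ up to $D$ is at least $t/(m+1)$, and
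$$f(\mathbb Z_K)\ge F(D)+t\ge2t+\frac{(D-1)t}{m+1}=\frac{nt}{m+1}.$$

For achievability, start from a basis $v_0,\dots,v_{n-1}$ of $\mathbb F_2^n$ and set
$$v_{k+n}=v_k+b_kv_{k+n-1},\qquad b_k\in\mathbb F_2.$$
Any $n$ consecutive vectors form a basis. Each step multiplies this ordered basis by an element of $GL_n(\mathbb F_2)$.

A block of $n$ steps with all $b_k=0$ acts as the identity. A block with exactly one $b_k=1$ adds one basis vector to the cyclically next one. These transvections generate the finite group $GL_n(\mathbb F_2)$. Hence, for all large $q$, every group element is realized by exactly $qn$ steps. For all large $K$ we can therefore choose $K$ steps with product the identity, which makes $(v_k)$ periodic with period $K$.

Put $V_k=\langle v_k,\dots,v_{k+m}\rangle$. The forward band of $\mathcal I_k$ spans $\langle v_{k+m+1},\dots,v_{k+n-1}\rangle$. The backward band involves only the $v_{k-i}$ with $1\le i\le m+U\le m+D-1$. Each of these lies in $\langle v_{k-i+n-1},v_{k-i+n}\rangle$, which is inside the span of the forward band. Thus (1) holds with $t=m+1$ and $N=n$. ∎

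### B. Shannon-type inequalities do not suffice for equal bands

**Theorem 4.** For even $M\ge2$, let $U=D=2$, $K=14M^2+3M$ and $m=(7M^2-2M-4)/2$. As $M\to\infty$,
$$\beta_{\rm Sh}\le2+\frac{2/3+o(1)}M,\qquad\beta_{\mathbb F}=2+\frac{5/7+o(1)}M\quad\text{for every field }\mathbb F.$$

*Proof.* Here $w=1$ and $n=7M^2-2M-1$. Put $\gamma=(M,4M)$ and $\gamma'=(3M+1,1-2M)$. The form $u+nv$ takes the values $(2M-1)K$ and $(1-M)K$ on these vectors, and their determinant is $-K$. So they are odd vectors forming a basis of the lattice $\Lambda$ in the proof of Lemma 1.

Both have norm $5M$. An odd vector $a\gamma+b\gamma'$ has $|a|\ne|b|$, so its norm is at least $5M$ by the triangle inequality. Hence $W=5M$, and Theorem 2 gives the stated value of $\beta_{\mathbb F}$.

We next construct a polymatroid $r$ on $\mathbb Z_{14}$. Call a pair an *edge* if its difference is $\pm1$ or $\pm4$. Call the translates of $\{0,1,2\}$, $\{0,4,8\}$ and $\{0,1,4,5\}$ *lines*. The following hold by inspection:

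- the edges form no triangle;
- two edges with a common point lie in a line;
- a pair that is not an edge lies in at most one line;
- a pair with difference $7$ lies in no line.

So the empty set, the points, the edges, the lines and $\mathbb Z_{14}$ form a family closed under intersection. Give these sets ranks $0,3,4,5,6$ respectively, and let $r(B)$ be the rank of the smallest one containing $B$.

It is enough to check submodularity on two incomparable members of the family. If they are disjoint, their ranks add up to at least $6$. If they meet in a point, the inequality is $4+4\ge5+3$ for two edges, and follows from $4+5\ge6+3$ otherwise. If they meet in an edge, it is $5+5\ge6+4$.

Let $\Psi$ be the linear map of $\mathbb R^2$ with $\Psi\gamma=(1,4)$ and $\Psi\gamma'=(3,-2)$. Then $\Psi=M^{-1}I+O(M^{-2})$. The function
$$\kappa(u,v)=4\lfloor u\rfloor-\lfloor v\rfloor\bmod14$$
is periodic under $\Psi\Lambda$. Choose $\vartheta$ uniformly in $\mathbb R^2/\Psi\Lambda$. Then $p\mapsto\kappa(\Psi p+\vartheta)$ defines a random map $\phi$ from $\mathbb Z_K=\mathbb Z^2/\Lambda$ to $\mathbb Z_{14}$. The expectation $f_0(B)=\mathbb E\,r(\phi(B))$ is a polymatroid with $f_0(\{k\})=3$.

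If $p$ represents $k$, then $\mathcal I_k$ is represented by the four points
$$p+\tfrac12(\gamma+\gamma')+(\pm\tfrac12,\pm\tfrac12).$$
Their images in the plane are the corners of a parallelogram centred at $\Psi p+\vartheta+(2,1)$, where $\kappa$ takes the value $\phi(k)+7$. This parallelogram meets exactly one line of the integer grid with probability $2/M+O(M^{-2})$. It meets more than one with probability $O(M^{-2})$. Consequently,
$$f_0(\mathcal I_k)=3+2/M+O(M^{-2}),\qquad f_0(\mathcal I_k\cup\{k\})=6-O(M^{-2}),$$
and $f_0(\{k,j\})=6-O(1/M)$ for $j\in\mathcal I_k$.

Put $\delta=3+f_0(\mathcal I_k)-f_0(\mathcal I_k\cup\{k\})$. This does not depend on $k$, and $\delta=2/M+O(M^{-2})$. Define
$$f(B)=\min\sum_i\bigl(f_0(B_i)-\delta\bigr),$$
where the minimum is over partitions of $B$ into nonempty sets $B_i$. This is the Dilworth truncation of $f_0-\delta$, which is submodular [13, Ch. 48]. For large $M$ all summands are positive, so $f$ is a polymatroid.

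For large $M$, the minimum for $\mathcal I_k$ is attained by the partition with one part. For $\mathcal I_k\cup\{k\}$, the partition with one part and the partition into $\{k\}$ and $\mathcal I_k$ have the same value, which is $6-o(1)$. Every other partition has value at least $9-o(1)$. So (13) holds with $t=3-\delta$, and
$$\beta_{\rm Sh}\le\frac{6-\delta}{3-\delta}=2+\frac{2/3+o(1)}M.\qquad∎$$

**Note 2.** For each large even $M$, either a nonlinear code beats every linear code on this instance, or its capacity is not given by Shannon-type inequalities. We do not decide which. The second phenomenon is known for other index coding problems [14].

## V. Conclusion

For $U=D$, the vector linear broadcast rate of SUICP(SCI) is $K/\alpha$ for all $K,D,m$. It does not depend on the field, and a code that only adds symbols attains it. For $U<D$, the capacity is $(m+1)/(D+2m+1)$ for all large $K$. Thus, for each triple $(D,U,m)$, the best linear rate is now known for all but finitely many $K$.

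Two parts of the problem posed in [1] are not settled here. One is the remaining values of $K$ when $U<D$. The other is the optimality of linear codes when $U=D$, which by Theorem 4 cannot be proved in general with Shannon-type inequalities alone.

## References

[1] M. B. Vaddi and B. S. Rajan, "On the broadcast rate of index coding problems with symmetric and consecutive interference," arXiv:1801.08865, 2018.

[2] H. Maleki, V. R. Cadambe and S. A. Jafar, "Index coding: an interference alignment perspective," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, 2014.

[3] S. A. Jafar, "Topological interference management through index coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[4] A. Blasiak, R. Kleinberg and E. Lubetzky, "Broadcasting with side information: bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[5] M. B. Vaddi and B. S. Rajan, "A new upperbound on the broadcast rate of index coding problems with symmetric neighboring interference," arXiv:1707.00455, 2017.

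[6] R. Hartshorne, *Algebraic Geometry*, Springer, 1977.

[7] W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.

[8] A. A. Beilinson, "Coherent sheaves on $\mathbb P^n$ and problems of linear algebra," *Funct. Anal. Appl.*, vol. 12, 1978.

[9] R. Kenyon and A. Okounkov, "Planar dimers and Harnack curves," *Duke Math. J.*, vol. 131, 2006.

[10] G. Gao and X. Zhu, "Star-extremal graphs and the lexicographic product," *Discrete Math.*, vol. 152, 1996.

[11] K.-W. Lih, D. D.-F. Liu and X. Zhu, "Star extremal circulant graphs," *SIAM J. Discrete Math.*, vol. 12, 1999.

[12] B. Bukh and C. Cox, "On a fractional version of Haemers' bound," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[14] H. Sun and S. A. Jafar, "Index coding capacity: how far can one go with only Shannon inequalities?" *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.
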